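# On the Exact Price of Recovery in Contextual Bandits with Knapsacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Regret bounds for contextual bandits with knapsacks (CBwK) are promises made at round one. We ask what it costs to keep such a promise from every round, after every history. Let $R$ be the largest conditional regret still to be incurred before stopping, and let $D$ be the expected number of rounds lost to early depletion. For horizon $T$, budget $B=bT$ and feasibility margin $\delta b$, we determine the optimal trade-off, including its leading constant, when $T/\sqrt B\ll D\ll T$ and contexts may drift:

1. Without strict feasibility, $RD^2\sim\frac5{12}\frac{1-b}{b}T^2$.
2. For fixed $\delta>0$, $RD\sim\frac T2\big[\frac{(1-b)(1-\delta)}{\delta b}+\ln\frac1b\big]$. With a null action this becomes $RD\sim\frac T2\ln\frac TB$.

We also compute the crossover at $\delta\asymp D/T$. For $0<\delta<1$ and $B\ll T$, the second law is exact even with i.i.d. contexts. Estimating the rewards and costs contributes only additive terms.

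## 1 Introduction

In CBwK, a learner sees a context, takes an action, earns a reward and consumes resources. Play ends at round $T$ or when a resource runs out. Guo & Liu (2025) study this problem with a small budget and no null action, so some consumption is unavoidable. Their algorithm AUPD has regret $\tilde O(\sqrt T)$ before stopping. It stops $\tilde O(\sqrt T/(\delta b))$ rounds early under strict feasibility, and $\tilde O(T^{3/4}/\sqrt b)$ rounds early otherwise.

The regret before stopping is a signed sum, so early overspending can hide a long period of poor service later. After one change of context, AUPD can earn nothing for $T/8$ consecutive rounds in which the maximal reward is affordable (Example 1). The learner could avoid this by writing off some past overspending, but every write-off shortens the life of the budget. This leads to our question:

*How much of the horizon must a learner give up so that its remaining regret is small at every round, whatever has happened so far?*

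We answer it exactly to first order.

**Algorithm:** We replace the virtual queue by a ledger of the regret that the learner still allows itself. An explicit curve converts the ledger into a resource price. A second pacing rule needs no knowledge of $\delta$ and also controls the ordinary regret.

**Theoretical Results:** Table 1 lists the resulting laws. The lower bounds use one resource, two actions, and known reward and cost functions. They show that both early-stopping rates of Guo & Liu become unavoidable once $\sqrt T$ regret is required after every history. They also separate a null action from strict feasibility: the dependence on $1/b$ is linear for every fixed $\delta<1$, but logarithmic at $\delta=1$.

| Margin | Contexts | Optimal trade-off |
|---|---|---|
| $\delta=0$ | drifting | $RD^2\sim\frac5{12}\frac{1-b}bT^2$ |
| $\delta=0$ | i.i.d. | the same, with a constant in $[\frac8{27},\frac5{12}]$ |
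| $0<\delta<1$ | drifting | $RD\sim\frac T2\big[\frac{(1-b)(1-\delta)}{\delta b}+\ln\frac1b\big]$ |
| $0<\delta<1$, $b\to0$ | i.i.d. | $RD\sim\frac{1-\delta}{2\delta b}T$ |
| $\delta=1$ | drifting | $RD\sim\frac T2\ln\frac TB$ |

Table 1: Results for exact oracles, a fixed number of resources, $b\le1/2$ and $T/\sqrt B\ll D\ll T$.

### Related Work

**CBwK: regret from round one.** Bounds of the form $\tilde O((1+\nu^*/b)\sqrt T)$, with $\nu^*$ the optimal average reward, go back to Badanidiyuru et al. (2014). Han et al. (2023) and Chzhen et al. (2023) treat realizable models with sublinear budgets. Strict feasibility is now known to be unnecessary for $\sqrt T$-type cumulative guarantees (Guo et al., 2025; Yu et al., 2026; Ben Yahmed, 2026). Slivkins et al. (2024) and Stradi et al. (2025) use a per-round benchmark under drift, as we do. Aggarwal (2026) proves a regret–violation trade-off for convex problems with noisy constraint values. These works measure regret from the start.

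**Guarantees from later rounds.** Interval regret is classical without constraints (Hazan & Seshadhri, 2009). Closest to our question is the adaptation time of Neely (2017), who discusses $O(\varepsilon^{-2})$ bounds for virtual-queue and Frank–Wolfe methods and asks about optimal adaptation. We know of no earlier exact trade-off of the kind in Table 1.

**Borrowed ideas.** Conditioning on the worst history is Lorden's (1971) criterion for change detection. Our lower bound weights histories by the reflections of a likelihood ratio, as Moustakides (1986) does for CUSUM. Deriving a price from a wealth variable resembles coin betting, and separating its magnitude from its direction follows Cutkosky & Orabona (2018). The optimistic greedy step follows Guo & Liu (2025) and their predecessors.

## 2 Contextual Bandits with Knapsacks and Recovery

There is a countable context set, a finite action set, a mean reward $r(x,a)\in[0,1]$ and mean costs $\boldsymbol c(x,a)\in[0,1]^K$. Each resource has budget $B=bT$. Write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the history $\mathcal F_{t-1}$ before round $t$.

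The context $x_t$ has an unknown conditional law $p_t$, which may depend on the history. The i.i.d. model is the case $p_t\equiv p$. The benchmark in round $t$ is

$$\nu_t^*=\max_\pi\Big\{\mathbb E_{x\sim p_t,\,a\sim\pi(x)}\,r(x,a)\ :\ \mathbb E_{x\sim p_t,\,a\sim\pi(x)}\,c^{(k)}(x,a)\le b\ \ \forall k\Big\}.\tag{1}$$

**Assumption 1** *The environment has margin $\delta\in[0,1]$: in every round, some policy has expected cost at most $(1-\delta)b$ on every resource.*

Thus $\delta=0$ is plain feasibility, and a null action gives $\delta=1$.

**Regret and remaining rounds:** As in Guo & Liu, $\tau$ is the first round at which $\sum_{t\le\tau}c^{(k)}(x_t,a_t)\ge B$ for some $k$. If there is no such round, $\tau=T$. Define

$$\mathrm{Reg}_n=\mathbb E_n\sum_{t=n}^{\tau}\big(\nu_t^*-r(x_t,a_t)\big),\qquad R=\max_n\operatorname{ess\,sup}\mathrm{Reg}_n,\qquad D=\mathbb E[T-\tau].$$

For i.i.d. contexts, the ordinary regret is $\mathrm{Regret}(T)=\mathrm{Reg}_1+\nu^*D$. Our upper bounds on $\mathrm{Reg}_n$ also hold, by the same proofs, if the sum is cut at an earlier stopping time.

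**Learning oracles:** We use the oracle condition of Guo & Liu, for whom $U=\tilde O(\sqrt T)$.

**Assumption 2** *The estimates $\hat r_t$ and $\check c_t^{(k)}$ are $\mathcal F_{t-1}$-measurable and take values in $[0,1]$. On an event $\mathcal E$ of probability at least $1-T^{-2}$, they are optimistic in every round: $\hat r_t\ge r$ and $\check{\boldsymbol c}_t\le\boldsymbol c$ everywhere. On $\mathcal E$, the errors of each estimate at the played pairs sum to at most $U$.*

Put $\mathrm{err}_n=U+T\,\mathbb P_n(\mathcal E^c)$. *Exact oracles* return $r$ and $\boldsymbol c$, so that $U=\mathrm{err}_n=0$.

**Example 1** With one resource and exact oracles, AUPD maximizes $Vr-Q_tc$ and updates $Q_{t+1}=(Q_t+c-b)^+$, where $V=b\sqrt T$. Let $8\sqrt T\le B\le T/2$, let $8$ divide $T$, and put $e=\sqrt{2V/T}\le b/2$.

For $T/2$ rounds, offer the (reward, cost) pairs $(0,b)$ and $(1,b+e)$. AUPD takes the second, and its queue reaches $V/e$. Then offer $(0,b-2e)$ and $(1,b)$, so that $\nu_t^*=1$. AUPD takes the first until its queue falls to $V/(2e)$, which takes $T/8$ rounds. By then it has spent at most $7B/8$. Hence $R\ge T/8$.

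## 3 A Ledger-Based Primal–Dual Algorithm

Let $\eta$ be the fraction of the horizon that we are willing to lose. Put $\epsilon=\eta b$ and $m=\delta b$. We consider two regimes as $\eta\to0$:

- **Thin margin:** $\delta=\mu\eta$ for a fixed $\mu\ge0$.
- **Fixed margin:** $\delta\in(0,1]$ is fixed.

**Decision-making.** A threshold $u_t$ is the amount of resource the learner will pay for one unit of reward. It plays the role of $V/Q_t$ in AUPD. Exponential weights merge the $K$ resources into one.

**Price curve.** Define

$$v(u)=\big[1-b-(\delta-u)^+\big]^+,\qquad J(u)=\begin{cases}1,&\delta<1,\\ \min\{u,1\},&\delta=1.\end{cases}$$

At threshold $u$, the learner's cost is at most $J(u)$. If that cost has mean $b$, its variance is at most $bv(u)$.

Fix a smoothing parameter $\kappa\in(0,1/4)$ and write $z=(u-m)/\epsilon$.

- With a thin margin, let $\bar z$ be $z$ clipped to $[1,2]$, and set $u_0=m+\epsilon$ and $\theta(u)=2(\bar z-1)/\bar z$.
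- With a fixed margin, set $\bar z=2$, $u_0=(1-\kappa)m$ and $\theta(u)=\mathbf 1\{u>u_0\}$.

In both regimes, let

$$\omega(u)=\frac{4(\bar z-1)}{\bar z^2},\qquad S=v\omega+\kappa J,\qquad F(u)=\int_u^\infty\frac{S(y)}{2\eta y^2}\,dy.$$

The function $F$ is a decreasing bijection of $(0,\infty)$.

**Budget pacing.** The ledger $\Psi_t$ is charged a mixture of two bounds on the current regret. The Lagrangian bound has weight $\theta$, and the trivial bound $1-\text{reward}$ has weight $1-\theta$. The trivial bound takes over at high prices, where it stops noise in the costs from inflating the ledger.

---

**Algorithm 1: Ledger Primal–Dual**

Set $\Psi_1=F(u_0)$ and $\gamma=\sqrt{\ln(2K)/B}$. For $t=1,\dots,\tau$:

1. **Pricing:** Set $u_t=F^{-1}(\Psi_t)$ and $\theta_t=\theta(u_t)$. Let $w_t$ be the probability vector with $w_t^{(k)}\propto\exp\big(\gamma\sum_{i<t}\check c_i^{(k)}(x_i,a_i)\big)$.
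2. **Decision:** Observe $x_t$ and play
$$a_t\in\arg\max_a\ u_t\hat r_t(x_t,a)-\langle w_t,\check{\boldsymbol c}_t(x_t,a)\rangle.\tag{2}$$
3. **Feedback:** Put $\rho_t=\hat r_t(x_t,a_t)$ and $g_t=\langle w_t,\check{\boldsymbol c}_t(x_t,a_t)\rangle$. Pass the observations to the oracles.
4. **Pacing:**
$$\Psi_{t+1}=\Psi_t+\theta_t\frac{g_t-b}{u_t}-(1-\theta_t)(1-\rho_t).\tag{3}$$

---

**A margin-free variant.** Algorithm 2 keeps the weights and the rule (2). It has one parameter $V$ and replaces the ledger by

$$Y_1=\sqrt B,\qquad u_t=\frac{Y_t(Y_t-1)}V,\qquad Y_{t+1}=\max\big\{6,\ Y_t-g_t+b(1+6/Y_t)\big\}.$$

## 4 Main Results

Theorems 1 and 2 concern sequences of problems with

$$\eta\to0,\qquad \eta^2B/\ln(2K)\to\infty,\qquad b\le1/2.\tag{4}$$

The average budget $b$ may tend to zero at any rate compatible with (4). Define

$$R^*=\begin{cases}\dfrac{1-b}{b\eta^2}\,\Gamma(\mu)&\text{(thin margin)},\\[3mm] \dfrac1{2\eta}\Big[\dfrac{(1-b)(1-\delta)}{\delta b}+\ln\dfrac1b\Big]&\text{(fixed margin)},\end{cases}$$

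where

$$\Gamma(\mu)=\frac1{2(\mu+2)}+\int_1^2\frac{2(z-1)}{z^2(z+\mu)^2}\,dz,\qquad\Gamma(0)=\frac5{12}.$$

Among algorithms with exact oracles that have $D\le\eta T$ in every environment of margin $\delta$, let $\mathfrak R$ be the infimum of the worst-case $R$. Define $\mathfrak R_{\rm iid}$ in the same way over i.i.d. environments.

**Theorem 1** *Under (4), in either regime,*
$$\mathfrak R=(1+o(1))R^*.$$
*Under Assumptions 1 and 2, Algorithm 1 with $\kappa\to0$ slowly enough satisfies, almost surely for all $n$,*
$$\mathrm{Reg}_n\le(1+o(1))R^*+\mathrm{err}_n,\qquad D\le(1+o(1))\eta T+U/b.$$

**Theorem 2** *Assume (4). If $\delta\in(0,1)$ is fixed and $b\to0$, then $\mathfrak R_{\rm iid}\sim\frac{1-\delta}{2\delta b\eta}$. If $\delta=0$, then*
$$\frac8{27}-o(1)\le\frac{b\eta^2}{1-b}\,\mathfrak R_{\rm iid}\le\frac5{12}+o(1).$$

The next result is non-asymptotic, and its algorithm is not told $\delta$.

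**Theorem 3** *Let $b\le1$ and $42/b\le V\le T$, and let $\eta>0$ solve $bV\eta^2(\eta+\delta)=1$. Under Assumptions 1 and 2, Algorithm 2 satisfies*
$$\mathrm{Reg}_n\le\frac2{b\eta(\eta+\delta)}+\mathrm{err}_n,\qquad D=O\Big(\eta T+T\sqrt{\tfrac{\ln(2K)}B}+\frac Ub\Big).$$
*With i.i.d. contexts it also satisfies*
$$\mathrm{Regret}(T)=O\Big(\frac V{\sqrt B}+\frac{(\nu^*)^{3/2}T}{\sqrt{bV}}+\nu^*T\sqrt{\tfrac{\ln(2K)}B}+\Big(1+\frac{\nu^*}b\Big)U\Big).$$

**Remark 1** Fix $K$, let $\sqrt T\ll B\ll T$, and require $R\le\sqrt T$. With exact oracles, Theorem 1 shows that the least possible $D$ is asymptotically
$$\sqrt{\frac5{12}}\cdot\frac{T^{3/4}}{\sqrt b}\quad(\delta=0),\qquad\qquad\frac{1-\delta}2\cdot\frac{\sqrt T}{\delta b}\quad(0<\delta<1).$$
These are the two rates in Lemma 5 of Guo & Liu. By Theorem 2, both are necessary for recovery in their i.i.d. model as well.

**Remark 2** For fixed $K$, exact oracles and $\delta=0$, the optimal $\max\{R,D\}$ is asymptotically $(\frac5{12}(1-b))^{1/3}\,TB^{-1/3}$. Algorithm 2 with $V=T$ attains this order, and improves automatically to $O(T/\sqrt{\delta B})$ when $\delta\ge B^{-1/3}$. With $V=\sqrt{TB}$ and $U=\tilde O(\sqrt T)$, its ordinary regret is $\tilde O((1+\nu^*/b)\sqrt T)$ for every $\delta\ge0$. This is the CBwK rate of Ben Yahmed (2026).

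## 5 Theoretical Analysis

### 5.1 Regret Decomposition

Let $\sigma\le\tau$ be the last round up to which all estimates have been optimistic. Then $\{t\le\sigma\}\in\mathcal F_{t-1}$, and $\sigma=\tau$ on $\mathcal E$. Write
$$d_t=\mathbb E_tg_t-b,\qquad W=\mathbb E\Big[\Big(\sum_{t\le\sigma}(g_t-b)\Big)^+\Big].$$
The next two lemmas hold for both algorithms and are proved in Appendix A.

**Lemma 1** *On $\{t\le\sigma\}$,*
$$\nu_t^*-\mathbb E_t\rho_t+d_t/u_t\le0,\tag{5}$$
$$d_t\le u_t\mathbb E_t\rho_t-m,\qquad\mathbb E_t(g_t-u_t)^+\le b-m.\tag{6}$$

**Lemma 2** *We have $\sum_{t\le\sigma}g_t\le B+1$, and*
$$\mathrm{Reg}_n\le\mathbb E_n\sum_{t=n}^\sigma(\nu_t^*-\rho_t)+\mathrm{err}_n,\qquad bD\le W+2\sqrt{B\ln(2K)}+U+1.$$

In Lemmas 3–5 and their proofs, (4) holds, $\kappa$ is fixed and $\eta$ is small. The symbols $O$ and $o$ are uniform over rounds, histories and environments. They may depend on $\kappa$ and on the fixed $\mu$ or $\delta$. The constant $c_0$ depends only on the fixed $\mu$ or $\delta$.

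### 5.2 Regret Before Stopping

The ledger plus the accumulated estimated regret is a supermartingale. It therefore suffices to bound the ledger (Appendix B.1).

**Lemma 3** *Under Algorithm 1, $\mathbb E_n\sum_{t=n}^\sigma(\nu_t^*-\rho_t)\le(1+c_0\kappa)R^*$ for every $n$.*

### 5.3 Remaining Rounds

A concave function of the ledger serves as a Lyapunov function for overspending. The curve $F$ is chosen so that at most about $\epsilon$ is written off per round, at every price (Appendix B.2).

**Lemma 4** *Under Algorithm 1, $W\le(1+o(1))\eta B$.*

### 5.4 The Converse

We build two environments. In $P'$, serving every request is exactly affordable. In $P$, it is slightly too expensive. The saving from skipping a request tracks the reflected likelihood ratio of the two environments (Appendix C).

**Lemma 5** *There are environments $P$ and $P'$ of margin $\delta$, with one resource, two actions, the same known $r$ and $c$, and Markov contexts, for which the following holds. Every algorithm with $R\le(1-c_0\kappa)R^*$ in $P'$ has $D\ge(1-o(1))\eta T$ in $P$.*

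**Proving Theorem 1:** Lemmas 2–4 bound Algorithm 1 for each fixed $\kappa$, since $\sqrt{B\ln(2K)}=o(\eta B)$. A diagonal choice of $\kappa\to0$ gives the stated guarantees.

To bound $\mathfrak R$ from above, run the algorithm with $(1-\kappa)\eta$ in place of $\eta$. To bound it from below, apply Lemma 5 with $(1+\kappa)\eta$, giving zero cost to any further resources. Since $\Gamma$ is continuous, both substitutions change $R^*$ by a factor that tends to one as $\kappa\to0$. ∎

## 6 Conclusions

We determined how much of the horizon must be given up to keep the remaining regret small after every history. The answer is $RD^2\asymp T^2/b$ without a margin, $RD\asymp T/b$ with a fixed margin $\delta<1$, and $RD\asymp T\ln(1/b)$ with a null action, each with an explicit constant. For i.i.d. contexts, the exact constant at $\delta=0$ and the necessity of the logarithm at $\delta=1$ remain open. We do not claim that the additive oracle terms are sharp.

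## A Proofs of Lemmas 1 and 2

**Lemma 1.** Optimism and (2) give, for every action $a$,
$$u_t\rho_t-g_t\ge u_tr(x_t,a)-\langle w_t,\boldsymbol c(x_t,a)\rangle.$$
Averaging over $x_t$ and an optimal policy of (1) proves (5).

Let $f_t=\min_a\langle w_t,\boldsymbol c(x_t,a)\rangle\ge0$. The same inequality gives $g_t\le u_t\rho_t+f_t$, and Assumption 1 gives $\mathbb E_tf_t\le b-m$. Both parts of (6) follow. ∎

**Lemma 2.** The difference between $\sum_{t=n}^\tau(\nu_t^*-r(x_t,a_t))$ and $\sum_{t=n}^\sigma(\nu_t^*-\rho_t)$ is at most $U$ on $\mathcal E$, and at most $T$ always. This proves the regret bound.

Let $X_k=\sum_{t\le\sigma}\check c_t^{(k)}(x_t,a_t)$. Optimism and the definition of $\tau$ give $X_k\le B+1$. Apply Jensen's inequality and the bound $e^{\gamma c}\le1+(e^\gamma-1)c$ in each round to obtain
$$\gamma\sum_{t\le\sigma}g_t\le\ln\Big(\frac1K\sum_ke^{\gamma X_k}\Big)\le(e^\gamma-1)\sum_{t\le\sigma}g_t.$$
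The left inequality gives $\sum_{t\le\sigma} g_t\le B+1$.

On $\mathcal E\cap\{\tau<T\}$, some $X_k$ is at least $B-U$. Since $1-\gamma\le\gamma/(e^\gamma-1)\le1$, the right inequality gives $\sum_{t\le\sigma} g_t\ge B-U-\gamma B-(\ln K)/\gamma$. On this event, therefore,
$$b(T-\tau)\le\sum_{t\le\sigma}(g_t-b)+U+2\sqrt{B\ln(2K)}.$$
The event $\{\tau=T\}$ contributes nothing to $bD$, and $\mathcal E^c$ contributes at most one. ∎

## B Analysis of Algorithm 1

### B.1 Proof of Lemma 3

**The threshold moves slowly.** For $t\le\sigma$, put
$$\xi_t=u_t(\Psi_{t+1}-\Psi_t)=\theta_t(g_t-b)-(1-\theta_t)u_t(1-\rho_t).$$
We claim that
$$|\xi_t|\le g_t+b,\qquad|\xi_t|\le2J(u_t)\le2S(u_t)/\kappa.\tag{7}$$
Whenever $\theta_t<1$ we have $u_t\le b$. This proves the first bound, and also the second when $\delta<1$. Now let $\delta=1$. Then (6) gives $g_t\le J(u_t)$ almost surely. If $\theta_t=1$, then $b\le2J(u_t)$. If $\theta_t=0$, then $|\xi_t|\le u_t=J(u_t)$. This proves (7).

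Almost everywhere, $v\le J$, $|uv'|\le J$, $|uJ'|\le J$ and $|u\omega'|=O(1)$. Since $S\ge\kappa J$, the function $\ln S$ is $O(1)$-Lipschitz in $\ln u$. The same is then true of the logarithm of $-dF/d\ln u=S/(2\eta u)$. By (7), the ledger step is at most $4\eta/\kappa$ times this derivative. Hence
$$\Psi_{t+1}>0,\qquad|\ln(u_{t+1}/u_t)|=O(\eta).\tag{8}$$
Downward ledger steps satisfy (7) even if the oracle fails, so the algorithm is always defined.

The ledger cannot increase while $u_t\le u_0$. With (8), this gives $u_t\ge(1-\kappa)u_0$ for all $t\le\sigma+1$.

**The ledger pays for the regret.** Add $\theta_t$ times (5) to $1-\theta_t$ times the inequality $\nu_t^*\le1$. By (3),
$$\nu_t^*-\mathbb E_t\rho_t+\mathbb E_t[\Psi_{t+1}-\Psi_t]\le0.$$
Summing and using $\Psi_{\sigma+1}>0$ gives, on $\{n\le\sigma\}$,
$$\mathbb E_n\sum_{t=n}^\sigma(\nu_t^*-\rho_t)\le\Psi_n\le F((1-\kappa)u_0).$$

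**Evaluating the curve.** With a thin margin, $1-b-\delta\le v\le1-b$, and we substitute $y=\epsilon(z+\mu)$. With a fixed margin,
$$\int_m^\infty\frac{v(y)}{y^2}dy=\frac{1-b}{\delta b}-\int_{\delta b}^{\delta}\frac{\delta-y}{y^2}dy=\frac{(1-b)(1-\delta)}{\delta b}+\ln\frac1b.$$
In both regimes, therefore,
$$\int_m^\infty\frac{v\omega}{2\eta y^2}\,dy=(1-o(1))R^*.\tag{9}$$
The rest of $F((1-\kappa)u_0)$ comes from the term $\kappa J$ and, with a fixed margin, from the interval $[(1-\kappa)^2m,m]$. Up to an absolute constant, it is at most $\kappa/(\eta u_0)$ if $\delta<1$, and at most $\kappa\ln(2/b)/\eta$ if $\delta=1$. In each case it is at most $c_0\kappa R^*$. ∎

### B.2 Proof of Lemma 4

Fix $t\le\sigma$ and drop the index. All functions are considered on $u\ge(1-\kappa)u_0$.

**Variance of the cost.** Let $\hat u=\min\{u,1\}$. For $g\in[0,1]$, we have both $g^2\le\hat ug+(g-u)^+$ and $g^2\le g$. With (6), these give
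$$\mathbb E_t(g-b)^2\le b(1-b-\delta+\hat u)+(\hat u-2b)d,$$
$$\mathbb E_t(g-b)^2\le b(1-b)+(1-2b)d.$$
Mix the two bounds with weights $1-\chi$ and $\chi$, where $\chi=\min\{1,(u-\delta)^+/\sqrt\eta\}$. The result is
$$\mathbb E_t(g-b)^2\le b(v+\sqrt\eta J)+\ell d,\qquad\ell(u)=(1-\chi)\hat u+\chi-2b.\tag{10}$$

**Lyapunov function.** Let $\beta=\theta^2\ell/S$ with a thin margin, and $\beta=\ell/S$ with a fixed margin. We have $|\ell|=O(J)$ and $|u\ell'|=O(J/\sqrt\eta)$. Thus $\beta=O(1)$, and $\beta$ is $O(\eta^{-1/2})$-Lipschitz in $\ln u$.

Define an increasing function $h$ by
$$h'(\Psi)=u\,(1+\eta\beta(u)),\qquad u=F^{-1}(\Psi).$$
The correction $\eta\beta$ will cancel the term $\ell d$ in (10). Almost everywhere, $h''=-(1+O(\sqrt\eta))\,2\eta u^2/S$. Write $\Delta h=h(\Psi_{t+1})-h(\Psi_t)$. Taylor's formula, (7) and (8) give $|\Delta h|=O(|\xi|)$ and
$$\Delta h\ge(1+\eta\beta)\xi-\eta\xi^2/S-o(\eta)|\xi|.\tag{11}$$
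Also, (6) gives
$$\mathbb E_t\xi\ge d-(1-\theta)(u-m).\tag{12}$$

**Drift.** First suppose that the margin is fixed and $u\le u_0$. Then $|\xi|\le m$, and (12) gives $\mathbb E_t\xi\ge d+\kappa m$. By (7) and (11), $\mathbb E_t\Delta h\ge d+\kappa m-O(\eta)m\ge d$.

In every other case, either $\theta=1$, or the margin is thin and $u\le(\mu+2)\epsilon$. Hence $\xi^2\le\theta^2(g-b)^2+o(b)J$ and $(1-\theta)|u-m|=O(\epsilon)$. By (10),
$$\eta\,\mathbb E_t\xi^2/S\le\epsilon\,\theta^2v/S+\eta\beta d+o(\epsilon).$$
Substitute this and (12) into (11). The two terms $\eta\beta d$ cancel, leaving
$$\mathbb E_t\Delta h\ge d-\epsilon\big[(1-\theta)z+\theta^2v/S\big]-o(\eta)\,\mathbb E_t(g+b).$$
The bracket is at most one:

- If $\theta=0$, it equals $z\le1$.
- If $\theta=1$, then $\omega=1$ and it equals $v/S\le1$.
- Otherwise $1<z<2$, and it is at most $(1-\theta)z+\theta^2/\omega=(2-z)+(z-1)=1$.

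In all cases, therefore,
$$\mathbb E_t[g-b-\Delta h]\le\epsilon+o(\eta)\,\mathbb E_t(g+b).\tag{13}$$

**Summation.** The ledger can exceed $\Psi_1$ by at most one step, so $h(\Psi_{\sigma+1})-h(\Psi_1)\le O(1)$ on every path. Let $M$ be the sum over $t\le\sigma$ of the variables $g_t-b-\Delta h$, each centered at its conditional mean. Before centering they are $O(g_t+b)$. Hence Lemma 2 gives $\mathbb EM^2=O\big(\mathbb E\sum_{t\le\sigma}(g_t+b)\big)=O(B)$. By (13),
$$\Big(\sum_{t\le\sigma}(g_t-b)\Big)^+\le O(1)+|M|+\epsilon T+o(\eta)\sum_{t\le\sigma}\mathbb E_t(g_t+b).$$
Taking expectations gives $W\le\eta B+o(\eta B)+O(\sqrt B)$. By (4), this is $(1+o(1))\eta B$. ∎

## C Lower Bounds

### C.1 Proof of Lemma 5

**Contexts.** A context is a pair $(C,y)$ with $C\in[0,1]$ and $y>0$. Feedback is noiseless, and there are two actions:

- *Serve* costs $C$ and earns $\min\{C,y\}/y$.
- *Skip* costs $(C-y)^+$ and earns nothing.

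If the learner forgoes reward $\lambda\ge0$ relative to serving, its cost is exactly $C-y\lambda$.

Let $y_-=m+\epsilon$ with a thin margin, and $y_-=(1+\kappa)m$ with a fixed margin. Let $y_+=y_-/\kappa$ if $\delta<1$, and $y_+=1/\kappa$ if $\delta=1$. On $[y_-,y_+]$ we have $b\le J$ and $v=\Omega(J)$.

**The law at level $y$.** Put $s=\bar z(y)\epsilon$, so that $s\le\min\{2\epsilon,\,y-m\}$. Let $\hat y=\min\{y,1\}$ and
$$q=\min\{b+s,\ (b-m)/(1-\hat y)\},$$
with $q=b+s$ if $\hat y=1$. Give $C$ mass $q$ at $1$, mass $(b+s-q)/\hat y$ at $\hat y$, and the remaining mass at $0$. The first two masses sum to $b+s$ or to $(s+m)/\hat y$, so this is a probability law. It satisfies
$$\mathbb EC=b+s,\qquad\mathbb E(C-y)^+\le b-m,\qquad C\le J(y),$$
$$\operatorname{Var}C=\min\{b+s,\ b-m+\hat y(b+s)\}-(b+s)^2\ge bv(y)-6\eta b^2=(1-o(1))\,bv(y).$$

Define the density
$$L=1-\frac{s\,(C-b-s)}{\operatorname{Var}C}.$$
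Then $|L-1|=O(\eta)$, $\mathbb EL=1$, $\mathbb E[LC]=b$ and $\mathbb E(L-1)^2=s^2/\operatorname{Var}C$. Since $L$ decreases in $C$ and $(C-y)^+$ is nondecreasing, we also have $\mathbb E[L(C-y)^+]\le b-m$.

**The environments.** Start at $y_1=y_-$ and show $x_t=(C_t,y_t)$. In $P$, draw $C_t$ from the law at level $y_t$. In $P'$, draw it from that law reweighted by $L_t$. In both, let $y_{t+1}$ be $y_tL_t$ clipped to $[y_-,y_+]$, and put $I_t=(y_--y_tL_t)^+$.

Always skipping shows that both environments have margin $\delta$. They have the same finite set of possible histories. All expectations below are under $P$.

**Recovery in $P'$ limits savings in $P$.** In $P'$, always serving is feasible and hence optimal. Let $G_t$ be the value of $\mathrm{Reg}_t$ in $P'$. It is the conditional expectation of $\sum_{i=t}^\tau\lambda_i$, so $0\le G_t\le R$. Given the history and the context, the learner's action has the same law in both environments. Thus, on $\{t\le\tau\}$,
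$$G_t=\mathbb E_t\big[L_t(\lambda_t+G_{t+1})\big].$$
Multiply by $y_t$ and use $y_tL_tG_{t+1}\ge y_{t+1}G_{t+1}-RI_t$. Summing gives
$$\mathbb E\sum_{t\le\tau}y_tL_t\lambda_t\le R\Big(y_-+\mathbb E\sum_{t\le\tau}I_t\Big).\tag{14}$$

**Counting the reflections.** Let $H\ge0$ be the convex $C^1$ function that vanishes on $[y_+,\infty)$ and has
$$H''(y)=\frac{v(y)\omega(y)}{2\eta y^2}\,\mathbf 1\{y_-\le y\le y_+\}.$$
Below $y_-$ it is linear with slope $-R_0$, where $R_0=\int H''$. The part of the integral (9) outside $[y_-,y_+]$ is at most $2\kappa/(\eta y_-)$ if $\delta<1$, and at most $\kappa/\eta$ if $\delta=1$. So for a suitable $c_0$, the hypothesis of the lemma implies $R\le(1-\kappa)R_0$.

By construction, $H(y_{t+1})=H(y_tL_t)-R_0I_t$. Between $y_t$ and $y_tL_t$, the function $v$ changes by a factor $1+o(1)$, and $\omega$ changes by $o(1)$. Taylor's formula therefore gives
$$\mathbb E_tH(y_tL_t)-H(y_t)\le\frac{(\omega(y_t)+o(1))\,s_t^2}{4\eta b}=s_t-(1-o(1))\epsilon,$$
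where the equality uses $\omega\bar z^2/4=\bar z-1$. Moreover, $H(y_-)+y_-R_0=\int yH''(y)\,dy=O(1/\eta)$, because $v\omega\le J$. Summing yields
$$R_0\Big(y_-+\mathbb E\sum_{t\le\tau}I_t\Big)\le\mathbb E\sum_{t\le\tau}s_t-(1-o(1))\,\epsilon\,\mathbb E\tau+O(1/\eta).\tag{15}$$

**Conclusion.** Since $L_t\ge1-\kappa$ and $R\le(1-\kappa)R_0$, inequality (14) bounds $\mathbb E\sum_{t\le\tau} y_t\lambda_t$ by the left side of (15). The learner spends at most $B+1$ in total, so
$$bD+1\ge\mathbb E\sum_{t\le\tau}(C_t-y_t\lambda_t-b)\ge(1-o(1))\,\epsilon\,(T-D)-O(1/\eta).$$
By (4), $1/\eta=o(\eta B)$. Hence $D\ge(1-o(1))\eta T$. ∎

### C.2 Proof of Theorem 2

The upper bounds follow from Theorem 1, since $\ln(1/b)=o(1/b)$ as $b\to0$.

For the lower bounds, repeat Appendix C.1 with the contexts frozen at level $y_-$. That is, show $x_t=(C_t,y_-)$, and always use the law, shift $s$ and density $L$ of that level. Both environments are now i.i.d. Keep $y_t$ as an auxiliary process with the same recursion, and replace $v\omega$ in $H''$ by the constant $v(y_-)\omega(y_-)$.

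The derivations of (14) and (15) are unchanged. The learner's cost is $C_t-y_-\lambda_t\ge C_t-y_t\lambda_t$, so the conclusion also stands. Thus $R\le(1-\kappa)R_0$ forces $D\ge(1-o(1))\eta T$, where now, with $y_+=y_-/\kappa$,
$$R_0=(1-\kappa)\frac{v(y_-)\,\omega(y_-)}{2\eta y_-}.$$

For fixed $\delta\in(0,1)$, take $y_-=(1+\kappa)\delta b$. Then $\omega=1$ and $v(y_-)\ge(1-b)(1-\delta)$.

For $\delta=0$, take $y_-=3\epsilon/2$. Then $v=1-b$ and $\omega=8/9$, so $R_0=(1-\kappa)\frac8{27}\frac{1-b}{b\eta^2}$.

Finally, replace $\eta$ by $(1+\kappa)\eta$ and let $\kappa\to0$. ∎

## D Proof of Theorem 3

The hypotheses give $B\ge42$, so $Y_t\ge6$ for all $t$. Put $Z_t=1/Y_t$ and $\psi(z)=bVz^2(z+\delta)$, so that $\psi(\eta)=1$.

**Drift.** Write $e=b(1+6/Y)$. For $Y\ge6$,
$$\frac e{Y+e}\ge\frac{b(Y+6)}{Y^2+Y+6}\ge\frac b{Y-2}\ge\frac{b(1+1/Y)}{Y-1}.$$
For $g\in[0,1]$ we also have
$$\frac1{Y+e-g}\le\frac1Y-\frac e{Y(Y+e)}+\frac g{Y(Y-1)}.$$
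Together these give $V(Z_{t+1}-Z_t)\le(g_t-b-bZ_t)/u_t$. Since $1/u_t\ge VZ_t^2$, Lemma 1 yields, on $\{t\le\sigma\}$,
$$\nu_t^*-\mathbb E_t\rho_t+V\,\mathbb E_t[Z_{t+1}-Z_t]\le-bVZ_t^3,\tag{16}$$
$$V\,\mathbb E_t[Z_{t+1}-Z_t]\le\mathbb E_t\rho_t-\psi(Z_t).\tag{17}$$

**Recovery.** Let $\varphi(z)=z$ for $z\le\eta$, and $\varphi(z)=2\eta-\eta^2/z$ for $z\ge\eta$. This function is concave and takes values in $[0,2\eta]$. We claim that
$$\nu_t^*-\mathbb E_t\rho_t+V\,\mathbb E_t[\varphi(Z_{t+1})-\varphi(Z_t)]\le0.$$
For $Z_t\le\eta$, this follows from concavity and (16). For $Z_t>\eta$, concavity and (17) bound the left side by $1-\varphi'(Z_t)\psi(Z_t)=1-bV\eta^2(Z_t+\delta)\le0$. Summing and applying Lemma 2 gives $\mathrm{Reg}_n\le2V\eta+\mathrm{err}_n$, which is the stated bound.

**Remaining rounds.** The maximum in the update adds at most $g_t\mathbf 1\{Y_t<7\}$. When $Y_t<7$, (6) gives $\mathbb E_tg_t\le b+42/V\le2b\le14bZ_t$. Telescoping the update therefore gives
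$$W\le\sqrt B+20b\,\mathbb E\sum_{t\le\sigma}Z_t.\tag{18}$$
Summing (17) gives $\mathbb E\sum_{t\le\sigma}\psi(Z_t)\le T+V/\sqrt B\le2T$. Since $z\le\eta(1+\psi(z))$ for all $z\ge0$, we obtain $\mathbb E\sum_{t\le\sigma}Z_t\le3\eta T$. Lemma 2 and (18) now give the bound on $D$.

**Ordinary regret.** By (16), (18) and Lemma 2,
$$\mathrm{Reg}_1+\nu^*D\le\frac V{\sqrt B}+\mathbb E\sum_{t\le\sigma}\big(20\nu^*Z_t-bVZ_t^3\big)+O\Big(\nu^*T\sqrt{\tfrac{\ln(2K)}B}\Big)+\Big(1+\frac{\nu^*}b\Big)U+\frac1T.$$
Each summand is at most $(20\nu^*)^{3/2}/\sqrt{bV}$, which completes the proof. ∎
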